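# A short proof of the approximation schemes for Traveling Salesman Problems with profits on trees and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelelli, Bazgan, Speranza and Tuza proved that the Orienteering Problem and the Prize-Collecting TSP admit pseudo-polynomial algorithms and fully polynomial time approximation schemes (FPTAS) on trees and cycles with service times and nonnegative integer data. We give a short, self-contained proof. A cycle is replaced by two trees, a tree is handled by one three-way recursion, and a single rounding argument serves both problems without using a bound on the optimum. The schemes take $O(n^2/\varepsilon)$ arithmetic operations for $n$ customers, and every running time of the original paper is matched or improved.

*Keywords:* Routing with profits; Approximation scheme; Dynamic programming; Tree; Cycle

## 1. Introduction

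In a Traveling Salesman Problem with profits, the salesman decides which customers to serve, weighing their profits against the duration of the tour. Angelelli et al. [1] determined the complexity of three such problems on paths, stars, trees and cycles. Their main result is that all the NP-hard cases can be solved in pseudo-polynomial time and have an FPTAS. We give a simpler proof of this result.

Section 2 describes the tours on trees and cycles. Section 3 briefly recovers the rest of the classification in [1], and nothing later depends on it. Section 4 proves the main result.

### 1.1. Problem definitions

The network is a connected undirected graph $G$ with a depot $0$ and customers $1,\dots,n$. Edge $(i,j)$ has traveling time $t_{i,j}$, and customer $i$ has service time $s_i$ and profit $p_i$. All data are nonnegative integers.

A tour is a closed walk from the depot that serves a set $S$ of customers lying on it. It may pass other customers without serving them. Its profit is $P_S=\sum_{i\in S}p_i$, and its time is the traveling time plus $\sum_{i\in S}s_i$. Let $TSP_S$ be the least time of a tour serving $S$. We name the problems as in [1].

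- **Profitable Tour Problem (PTP):** maximize $P_S-TSP_S$.
- **Orienteering Problem (OP):** maximize $P_S$ subject to $TSP_S\le T_{\max}$.
- **Prize-Collecting TSP (PCTSP):** minimize $TSP_S$ subject to $P_S\ge P_{\min}$.

We write $OPT$ for the optimal value and put $P=\sum p_i$ and $T=\sum t_{i,j}+\sum s_i$. (In [1], $T$ is written as the sum of the traveling times, but it is used after service times have been converted into traveling times.) We assume $P_{\min}\le P$, since PCTSP is infeasible otherwise, and $0<\varepsilon\le1$. Running times count arithmetic operations, including integer division.

### 1.2. Earlier results

The proof in [1] turns service times into pendant edges, makes the tree binary, and runs four bottom-up dynamic programs, each with a variant for paths. OP is approximated by scaling profits. For lack of a bound on the optimum, PCTSP is approximated differently, with a geometric grid and an induction on the accumulated error. A cycle is reduced to $n+1$ paths and a knapsack problem.

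Related problems offer better tools. For the tree knapsack problem, Johnson and Niemi [9] gave a left-to-right dynamic program and an FPTAS, and Cho and Shaw [2] gave a depth-first version of the program. Our Lemma 1 is the familiar preorder form of their idea, with a third choice to allow for service times. Coene et al. [3] gave an FPTAS for the biobjective version of the routing problem on trees.

Scaling and rounding goes back to Ibarra and Kim [8]. Pruhs and Woeginger [13] gave a general form that covers both maximization and minimization, at a higher running time than we need. For the restricted shortest path problem, Hassin [6] fills the table in order of increasing cost and stops at the optimum, as we do in Theorem 5. Lorenz and Raz [12] bound the optimum by means of a bottleneck cost, and Step 1 in Theorem 7 is a form of their bottleneck search. Ergun et al. [4] obtained an $O(|V||E|/\varepsilon)$ scheme for acyclic graphs.

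The work closest to our Theorem 7 is Holzmüller's simpler scheme for that problem [7]. He halves the scaling factor repeatedly and sums the work as a geometric series, and we use this idea of his. His scheme has three phases: it bounds the optimum within a factor $|V|$, improves the factor to a constant, and then solves a differently rounded instance.

### 1.3. Our results

We prove the following for OP and PCTSP with service times, on trees (hence on paths and stars) and on cycles.

- OP can be solved in $O(nA)$ time and PCTSP in $O(nB)$ time, where $A=1+\min\{T_{\max},P\}$ and $B=1+\min\{P_{\min},T\}$ (Corollary 6).
- OP can be approximated within $1-\varepsilon$, and PCTSP within $1+\varepsilon$, in $O(n^2/\varepsilon)$ time (Theorem 7 and Corollary 8).

As Table 1 shows, these statements contain results 10–17 of [1].

**Table 1.** Running times with service times.

| | Path [1] | Cycle [1] | Tree [1] | All three, this paper |
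|---|---|---|---|---|
| OP, exact | $O(nA)$ | $O(n^2A)$ | $O(nA^2)$ | $O(nA)$ |
| PCTSP, exact | $O(nB)$ | $O(n^2B)$ | $O(nB^2)$ | $O(nB)$ |
| OP, FPTAS | $O(n^3/\varepsilon)$ | $O(n^4/\varepsilon)$ | $O(n^5/\varepsilon^2)$ | $O(n^2/\varepsilon)$ |
| PCTSP, FPTAS | $O(n^2\ln T/\varepsilon)$ | $O(n^3\ln T/\varepsilon)$ | $O(n^3\ln^2T/\varepsilon^2)$ | $O(n^2/\varepsilon)$ |

The contribution is the proof rather than the speed, since faster algorithms for trees can also be assembled from [9] and [4] or [7]. The preorder recursion removes both tree transformations of [1], the convolutions, and the separate treatment of paths. Two further simplifications make our proof shorter than such an assembly as well.

1. We refine the rounding until the rounded optimum is large, and return the solution in hand. The stopping test itself certifies the approximation ratio. There are no bounds on the optimum to establish or tighten, there is no second rounding, and maximization needs no argument of its own.
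2. On a cycle, the edge that the tour avoids need not be guessed. The edge opposite the depot always serves, unless it is best to go all the way around.

The proof of the main result uses no external theorem.

## 2. Tours on trees and cycles

### 2.1. Tree networks

Root the tree at the depot, and let $w_i$ be twice the traveling time between $i$ and its parent. A *plan* is a pair $(R,S)$ with $S\subseteq R\subseteq\{1,\dots,n\}$ such that the parent of every vertex of $R$ lies in $R\cup\{0\}$. The customers in $R$ are reached and those in $S$ are served. The plan has profit $P_S$ and time

$$\sum_{i\in R}w_i+\sum_{i\in S}s_i .$$

A closed walk in a tree crosses each edge it uses at least twice, and a depth-first traversal of $R\cup\{0\}$ crosses each of its edges exactly twice. Hence $TSP_S$ is the least time of a plan serving $S$, and we may optimize over plans instead of tours. From now on, a *tree instance* is this problem on plans, with arbitrary nonnegative integers $w_i,s_i,p_i$. In particular, $w_i$ may be odd.

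Number the customers in preorder, so that the subtree rooted at $i$ is an interval $\{i,\dots,i^+-1\}$. Call $(R,S)$ an *$i$-plan* if $S\subseteq R\subseteq\{i,\dots,n\}$ and the parent of every vertex of $R$ lies in $R$ or is smaller than $i$. Its time and profit are defined as above. The $1$-plans are the plans, and the only $(n+1)$-plan is empty.

**Lemma 1.** *For $1\le i\le n$, the $i$-plans are exactly the following:*

- *the $i^+$-plans (skip the subtree of $i$);*
- *the $(i+1)$-plans with $i$ added to $R$ (pass $i$);*
- *the $(i+1)$-plans with $i$ added to both $R$ and $S$ (serve $i$).*

**Proof.** An $i$-plan with $i\notin R$ contains no descendant of $i$. Since no vertex $j\ge i^+$ has its parent in the subtree of $i$, these $i$-plans are exactly the $i^+$-plans. If $i\in R$, then "in $R$ or smaller than $i$" means "in $R\setminus\{i\}$ or smaller than $i+1$", and the parent of $i$ always satisfies this condition. This gives the other two cases. □

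### 2.2. Cycle networks

Let $G$ be the cycle $0,1,\dots,n,0$, with total traveling time $C$. Let $e$ be the first edge in this order at which the accumulated traveling time reaches $C/2$. If $G$ is drawn as a circle, $e$ contains the point opposite the depot. We define two tree instances with the same customers as $G$:

- $G_1$ is the tree $G-e$;
- $G_2$ is the path $0,1,\dots,n$ with $w_1=C$ and $w_2=\dots=w_n=0$.

**Lemma 2.** *For every set $S$ of customers, $TSP_S(G)=\min\{TSP_S(G_1),\,TSP_S(G_2)\}$.*

**Proof.** We may assume $S\neq\emptyset$. Then $TSP_S(G_2)=C+\sum_{i\in S}s_i$ is the time of the tour that goes once around $G$. Every tour in $G_1$ is also a tour in $G$, so "$\le$" holds. Conversely, a tour in $G$ that avoids $e$ is a tour in $G_1$. A tour that uses $e$ goes to a point at distance $C/2$ from the depot and returns, so its traveling time is at least $C$. □

Each of the three problems on a cycle is therefore solved by solving it on $G_1$ and $G_2$ and keeping the better answer.

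## 3. NP-hardness and linear-time cases

For completeness we recover the other entries of the classification in [1]. The hardness argument is essentially the one given there, and the result for PTP on trees is derived there from Klau et al. [11].

**Theorem 3.** *OP and PCTSP are NP-hard on stars without service times, and on paths and cycles with service times.*

**Proof.** On a star centered at the depot and without service times, $TSP_S=2\sum_{i\in S}t_{0,i}$. On a path or cycle with zero traveling times, $TSP_S=\sum_{i\in S}s_i$. In each case, deciding whether some $S$ has $TSP_S\le T_{\max}$ and $P_S\ge P_{\min}$ is the NP-complete knapsack problem [10]. □

**Theorem 4.** *The following can be solved in $O(n)$ time: PTP on trees and cycles with service times, and OP and PCTSP on paths and cycles without service times.*

**Proof.** By Lemma 2 it suffices to consider tree instances. By Lemma 1 the optimum of PTP is $h_1$, where $h_{n+1}=0$ and

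$$h_i=\max\{h_{i^+},\ h_{i+1}-w_i,\ h_{i+1}-w_i-s_i+p_i\}.$$

For OP and PCTSP, the tree consists of at most two paths leaving the depot, and every customer reached may as well be served. A plan is then given by the numbers $a$ and $b$ of customers reached on the two paths. Its time and profit are nondecreasing in $a$ and $b$, and prefix sums give them in constant time. For fixed $a$, the best $b$ is the largest feasible one in OP and the smallest feasible one in PCTSP. Where it exists, this $b$ is nonincreasing in $a$. One sweep with $a$ increasing and $b$ decreasing therefore finds the optimum. □

## 4. Pseudo-polynomial algorithms and approximation schemes

We first give an exact algorithm that is fast when the optimum is small. We then apply it to rounded instances.

### 4.1. Exact solution

**Theorem 5.** *On a tree instance, OP can be solved in $O(n(1+\min\{T_{\max},OPT\}))$ time and PCTSP in $O(n(1+\min\{P_{\min},OPT\}))$ time.*

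**Proof.** Let $f_i(x)$ be the least time of an $i$-plan with profit at least $x$, and let $g_i(x)$ be the greatest profit of an $i$-plan with time at most $x$. By Lemma 1,

$$
\begin{aligned}
f_i(x)&=\min\{f_{i^+}(x),\ \ w_i+f_{i+1}(x),\ \ w_i+s_i+f_{i+1}(x-p_i)\},\\
g_i(x)&=\max\{g_{i^+}(x),\ \ g_{i+1}(x-w_i),\ \ p_i+g_{i+1}(x-w_i-s_i)\}.
\end{aligned}
$$

The boundary values are $f_i(x)=0$ for $x\le0$, $f_{n+1}(x)=+\infty$ for $x>0$, $g_i(x)=-\infty$ for $x<0$, and $g_{n+1}(x)=0$ for $x\ge0$.

For $x=0,1,2,\dots$ in turn, evaluate both formulas for $i=n,\dots,1$. Each $x$ takes $O(n)$ time.

- For OP, stop as soon as $x=T_{\max}$ or $f_1(x)>T_{\max}$. The latter first happens at $x=OPT+1$. A plan attaining $g_1(x)$ in the former case, or $f_1(x-1)$ in the latter, is optimal.
- For PCTSP, stop as soon as $x=P_{\min}$ or $g_1(x)\ge P_{\min}$. The latter first happens at $x=OPT$. A plan attaining $f_1(x)$ in the former case, or $g_1(x)$ in the latter, is optimal.

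The plan is recovered in $O(n)$ time by tracing back through the table. □

**Corollary 6.** *On trees and cycles with service times, OP can be solved in $O(n(1+\min\{T_{\max},P\}))$ time and PCTSP in $O(n(1+\min\{P_{\min},T\}))$ time.*

**Proof.** Every plan in the given tree, or in $G_1$ or $G_2$, has profit at most $P$ and time at most $2T$. Apply Theorem 5 and Lemma 2. □

### 4.2. Approximate solution

**Theorem 7.** *On a tree instance, and for $0<\varepsilon\le1$, a $(1-\varepsilon)$-approximation for OP and a $(1+\varepsilon)$-approximation for PCTSP can be computed in $O(n^2/\varepsilon)$ time.*

**Proof.** Let $c_1,\dots,c_m$, where $m\le2n$, be the coefficients of the objective: the $p_i$ for OP, and the $w_i$ and $s_i$ for PCTSP. The value of a plan is the sum of a subset of them, and they play no part in the constraint.

For $d>0$, let $I_d$ be the instance in which each $c_j$ is replaced by $\lfloor c_j/d\rfloor$, and let $v(d)$ be its optimum. All these instances have the same feasible plans, and Theorem 5 solves $I_d$ in $O(n(1+v(d)))$ time. Since $2\lfloor y\rfloor\le\lfloor2y\rfloor\le2\lfloor y\rfloor+1$, we have

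$$2v(2d)\le v(d)\le 2v(2d)+m. \tag{1}$$

Indeed, these inequalities hold for the values of each plan, and hence for their maximum or minimum over the feasible plans.

*Algorithm.*

1. Let $d$ run in decreasing order through the distinct positive numbers among $c_1,\dots,c_m,1$, and solve $I_d$, until $v(d)>0$. If this never happens, the last instance solved is $I_1$, which is the original one; return its optimal plan.
2. While $v(d)<m/\varepsilon$, halve $d$ and solve $I_d$. Return the last plan found.

By (1), the positive number $v(d)$ at least doubles at each halving, so the algorithm stops. At most $m+1$ of the instances solved have optimum zero. Together with the sorting they take $O(n^2)$ time, which settles the case in which Step 1 returns. Suppose now that Step 2 returns, and let $d$ and $v=v(d)\ge m/\varepsilon$ be the final values.

*Approximation ratio.* A plan with value $u$ in $I_d$ has true value between $du$ and $d(u+m)$. Hence both $OPT$ and the true value of the returned plan lie in

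$$[\,dv,\ d(v+m)\,]\subseteq[\,dv,\ (1+\varepsilon)dv\,].$$

They therefore differ by a factor of at most $1+\varepsilon$. As $1/(1+\varepsilon)\ge1-\varepsilon$, this proves both guarantees.

*Running time.* Because the positive optima at least double, they sum to at most $2v$, and the corresponding instances take $O(nv)$ time in total. It remains to show that $v=O(m/\varepsilon)$. By (1), this follows from $v(2d)<m/\varepsilon$.

If $d$ was obtained by halving, that inequality is the condition of the loop. Otherwise $d$ comes from Step 1, and we claim that $v(2d)=0$. This is clear if all $c_j<2d$. If not, let $d'$ be the least coefficient that is at least $2d$. Step 1 tried $d'$ before $d$, so $v(d')=0$. The same coefficients vanish in $I_{2d}$ as in $I_{d'}$, so the same plans have value zero in both. Hence $v(2d)=0$.

The total time is $O(n^2/\varepsilon)$. There are only $O(\log(m/\varepsilon)+1)$ halvings, so all numbers involved have polynomial length. □

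**Corollary 8.** *On cycles with service times, and for $0<\varepsilon\le1$, a $(1-\varepsilon)$-approximation for OP and a $(1+\varepsilon)$-approximation for PCTSP can be computed in $O(n^2/\varepsilon)$ time.*

**Proof.** Apply Theorem 7 to $G_1$ and $G_2$ and keep the better plan. By Lemma 2, it gives a tour in the cycle with the same profit and no greater time, and the optimum on the cycle is the better of the two tree optima. □

## References

[1] E. Angelelli, C. Bazgan, M.G. Speranza, Zs. Tuza, Complexity and approximation for Traveling Salesman Problems with profits, Theoret. Comput. Sci. 531 (2014) 54–65.

[2] G. Cho, D.X. Shaw, A depth-first dynamic programming algorithm for the tree knapsack problem, INFORMS J. Comput. 9 (1997) 431–438.

[3] S. Coene, C. Filippi, F.C.R. Spieksma, E. Stevanato, Balancing profits and costs on trees, Networks 61 (2013) 200–211.

[4] F. Ergun, R. Sinha, L. Zhang, An improved FPTAS for restricted shortest path, Inform. Process. Lett. 83 (2002) 287–291.

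[5] D. Feillet, P. Dejax, M. Gendreau, Traveling salesman problems with profits, Transp. Sci. 39 (2005) 188–205. (Source of the problem names used in [1] and here.)

[6] R. Hassin, Approximation schemes for the restricted shortest path problem, Math. Oper. Res. 17 (1992) 36–42.

[7] D. Holzmüller, Improved approximation schemes for the restricted shortest path problem, arXiv:1711.00284, 2017, revised 2019.

[8] O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J. ACM 22 (1975) 463–468.

[9] D.S. Johnson, K.A. Niemi, On knapsacks, partitions, and a new dynamic programming technique for trees, Math. Oper. Res. 8 (1983) 1–14.

[10] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum Press, 1972, pp. 85–103.

[11] G.W. Klau, I. Ljubić, P. Mutzel, U. Pferschy, R. Weiskircher, The fractional prize-collecting Steiner tree problem on trees, in: ESA 2003, LNCS, vol. 2832, 2003, pp. 691–702.

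[12] D.H. Lorenz, D. Raz, A simple efficient approximation scheme for the restricted shortest path problem, Oper. Res. Lett. 28 (2001) 213–219.

[13] K. Pruhs, G.J. Woeginger, Approximation schemes for a class of subset selection problems, Theoret. Comput. Sci. 382 (2007) 151–156.
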